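\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\pat}{\boldsymbol\tau}

\title{Negative Stepsizes Accelerate Gradient Descent\\ with Delayed Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Negative stepsizes do not improve the worst-case rate of gradient descent (GD) with a predetermined schedule on smooth convex functions. We show that they do when gradients arrive late. Suppose that each of $n$ steps uses a gradient whose age lies in $[\tau,2\tau)$, and that the stepsizes may depend on the ages but not on the objective. Put $r=n/\tau$ and $p=\log_2(1+\sqrt2)$. For every delay pattern and every $\varepsilon>0$, all nonnegative schedules have worst-case error $\Omega(r^{-p-\varepsilon})$, uniformly in $\tau$, and the exponent $p$ is attained. For all but a $1/n$ fraction of the patterns, a schedule with negative entries has error $\widetilde O(r^{-2}+\tau^{-0.364}r^{-p})$. It attains Nesterov's optimal rate $O(r^{-2})$ once $\tau\ge32r^2\log n$. For a constant delay we obtain the optimal rate under the much stronger condition $\tau\ge\lfloor r\rfloor!$. The lower bound also shows that the silver exponent $p$ is optimal among methods whose steps are predetermined nonnegative combinations of a bounded number of recent gradients.
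\end{abstract}

\tableofcontents

\section{Introduction}

\textbf{Delayed gradient descent} is the basic model of asynchronous and pipelined optimization. Its update is
\begin{equation}\label{eq:dgd}
 x_k=x_{k-1}-h_k\nabla f(x_{k-\tau_k}),\qquad 1\le k\le n,
\end{equation}
where $x_j=x_0$ for $j\le0$. The integer $\tau_k\ge1$ is the \emph{age} of the gradient, and $\pat=(\tau_1,\dots,\tau_n)$ is the \emph{delay pattern}. Ordinary GD is the case $\tau_k\equiv1$. The schedule $H=(h_1,\dots,h_n)$ may depend on $\pat$, but not on $f$. We measure it by
\[
 R_n(H,\pat):=\sup_{d,\,f,\,x^\star,\,x_0\ne x^\star}\frac{f(x_n)-f(x^\star)}{\frac12\|x_0-x^\star\|^2},
\]
where $f$ ranges over convex $1$-smooth functions on $\R^d$ and $x^\star$ over their minimizers. If all ages are at least $\tau$, a sequence of gradients, each depending on the previous one, has length at most $\lceil n/\tau\rceil$. Rates are therefore expressed in terms of
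\[
 r:=n/\tau .
\]
On Nesterov's tridiagonal quadratic, $x_n$ reaches at most $\lceil r\rceil$ coordinates. Hence $R_n=\Omega(r^{-2})$ for all real schedules, and for all methods that move in the span of the delayed gradients \cite{Nes04,ASS20}.

Without delay, the power of predetermined stepsizes is now understood. The silver schedule achieves $O(n^{-p})$, where $p=\log_2(1+\sqrt2)\approx1.2716$ \cite{AP}, and no schedule does better \cite{YLb,JH}. Ye and Liu \cite{YLa} observed that a hard function can be made immune to negative stepsizes: a backward step retraces a segment on which the gradient is constant, so only the running maximum of the partial sums matters. Jeong and Hong \cite{JH} proved that negative stepsizes gain at most a constant factor. By contrast, negative stepsizes are known to be useful in min-max problems \cite{SA}.

This might suggest that a step in the uphill direction has no use in convex minimization. We show that this conclusion depends on the gradients being fresh.

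\subsection{Contribution}

The first result determines the optimal exponent for nonnegative stepsizes.

\begin{theorem}\label{thm:lower}
For every integer $C\ge1$ and every $\varepsilon>0$ there is $c_{C,\varepsilon}>0$ such that, for all integers $n\ge\tau\ge1$, every pattern with $\tau\le\tau_k\le C\tau$, and every $H\in[0,\infty)^n$,
\[
 R_n(H,\pat)\ge c_{C,\varepsilon}\,r^{-p-\varepsilon}.
\]
The same bound holds for the worst-case error of every method
\begin{equation}\label{eq:general}
 x_k=x_{k-1}-\sum_{\tau\le k-j\le C\tau}h_{kj}\nabla f(x_j)
\end{equation}
with predetermined coefficients $h_{kj}\ge0$.
\end{theorem}

The exponent $p$ is attained on every such pattern: take one silver step every $C\tau$ iterations and set the other stepsizes to zero. Negative stepsizes break this barrier.

\begin{theorem}\label{thm:typical}
Let $n\ge\tau\ge2$ and $0<\beta\le1/2$. For at least a $1-\beta$ fraction of the patterns $\pat\in\{\tau,\dots,2\tau-1\}^n$ there is $H\in\R^n$ with
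\begin{enumerate}
\item[\textup{(a)}] $R_n(H,\pat)\le36\,r^{-2}$, if $\tau\ge16r^2\log(n/\beta)$;
\item[\textup{(b)}] $R_n(H,\pat)\le C_0\log^3(n/\beta)\,\bigl(r^{-2}+\tau^{p/2-1}r^{-p}\bigr)$ in general, where $C_0$ is an absolute constant.
\end{enumerate}
The stepsize $h_k$ depends only on $n,\tau,\beta$ and $\tau_1,\dots,\tau_k$.
\end{theorem}

\begin{theorem}\label{thm:constant}
Let $n\ge\tau$ and $\tau_k\equiv\tau$. If $\tau\ge\lfloor r\rfloor!$, there is $H\in\R^n$ with $R_n(H,\pat)\le4r^{-2}$.
\end{theorem}

We point out two consequences.
\begin{enumerate}
\item[(i)] Let $\tau=\lceil n^\theta\rceil$ for a fixed $\theta\in(0,1)$. On all but a $1/n$ fraction of the patterns in Theorem~\ref{thm:typical}, some real schedule beats every nonnegative schedule by a power of $n$. For $\theta>2/3$, stepsizes alone match Nesterov's method run under the same delays. To our knowledge, this is the first polynomial separation between real and nonnegative stepsizes in smooth convex minimization.
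\item[(ii)] Taking $\tau=1$ in \eqref{eq:general} shows that nonnegative combinations of the last $C$ gradients cannot improve the silver exponent, for any fixed $C$. The case $C=1$ is the exponent obtained in \cite{YLb}.
\end{enumerate}
All comparisons are between schedules facing the same delays, and the supremum over $f$ is taken after the pattern is fixed. We do not claim that delayed GD needs fewer gradient evaluations than ordinary GD.

Section~\ref{sec:overview} explains both mechanisms and derives Theorem~\ref{thm:lower} from three lemmas. Section~\ref{sec:lower} proves these lemmas, and Section~\ref{sec:upper} proves Theorems~\ref{thm:typical} and~\ref{thm:constant}. The appendices contain a scalar inequality and an inexact version of the silver guarantee.

\subsection{Related Work}

\paragraph{Silver and recursive schedules.}
The silver schedule is due to Altschuler and Parrilo \cite{AP}. General rules for joining schedules appear in \cite{GSW,ZJ}, and the version for the relaxed proximal point method appears in \cite{WMYZ}. Appendix~\ref{app:silver} is an error-tolerant form of these arguments. Randomized and objective-dependent stepsizes can beat the silver exponent \cite{Rand,Canopy,Adapt}. Those guarantees concern different performance measures or algorithms, so they are consistent with Theorem~\ref{thm:lower}.

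\paragraph{Lower bounds for GD.}
Ma and Chen \cite{MC} introduced hard functions that open a new coordinate at selected long steps, and Ye and Liu \cite{YLa} refined their analysis. Jung, Cho and Yun \cite{JCY} used a chain of one-sided Huber functions. Ye and Liu \cite{YLb} reached the exponent $p$ by bending the trajectory and by switching off each component after use. We borrow the chain, the bending and the switching from these papers. Our choice of a threshold by a weighted count of long steps follows related choices in \cite{YLa,JH}. These constructions use the fact that each gradient is applied once, immediately. The new work in our lower bound is the control of gradients that are evaluated during an overshoot and applied later, in an arbitrary order.

\paragraph{Delayed gradients.}
Arjevani, Shamir and Srebro \cite{ASS20} analyzed a constant delay on quadratics. Stepsizes that depend on the observed delays are used in \cite{MBEW,KSJ}. Mitliagkas et al.\ \cite{MZHR} showed that random staleness acts like momentum in expectation. Our simulation of momentum is exact on each good pattern and for all objectives at once.

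\paragraph{The role of negative stepsizes.}
Shugart and Altschuler \cite{SA} used negative stepsizes to make gradient descent--ascent converge. For ordinary GD, the lower bounds of \cite{YLa,JH} cover all real schedules. Theorems~\ref{thm:lower} and~\ref{thm:typical} show that real schedules cannot be reduced to nonnegative ones uniformly over delay patterns.

\section{Technique overview}\label{sec:overview}

\paragraph{Why negative steps help.}
The gradients in transit form a memory, but one that expires after $O(\tau)$ steps. With negative stepsizes, the iterate can return \emph{exactly} to an earlier query point and request its gradient again. Touring all earlier query points keeps all their gradients available, and this suffices to run Nesterov's method. A nonnegative schedule cannot cancel a gradient that it has applied. The rest of this section shows that it has no other way to profit from the delay.

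\paragraph{Weights and bursts.}
Fix a method \eqref{eq:general}, write $R_n$ for its worst-case error, and put $\sigma=C\tau$. Set all other $h_{kj}$ to zero, so that $x_k=x_n$ for $k\ge n$. Define the \emph{weight} of an index and the elapsed \emph{time} by
\[
 w_j:=\sum_kh_{kj},\qquad t_k:=\sum_{i\le k}\sum_jh_{ij},
\]
and let $w(S)=\sum_{j\in S}w_j$. A \emph{round} is an integer interval $(i\sigma,(i+1)\sigma]$. Given a constant $\Lambda\ge1$, call a round \emph{heavy} if its weight exceeds $\Lambda$, and \emph{light} otherwise. A \emph{burst} is a maximal union $(b,q]$ of consecutive rounds that begins and ends with a heavy round and has no three consecutive light rounds. The three rounds on either side of a burst are light, and
\begin{equation}\label{eq:heavy}
 \text{any $4\sigma$ consecutive indices of a burst contain a heavy round.}
\end{equation}
Bursts will play the part of long steps.

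\paragraph{Chains.}
A \emph{link} of level $\ell>0$ is a convex $\frac12$-smooth function $\Phi:\R^2\to[0,\infty)$ with $\Phi(0,0)=0$ that is nondecreasing in its first argument, nonincreasing in its second argument $y$, and independent of $y$ on $\{y\ge\ell\}$. A \emph{chain} is a function
\[
 F(x)=\sum_{i=1}^{d-1}\Phi_i(x^{(i)},x^{(i+1)})
\]
in which each $\Phi_i$ is a link. Each coordinate occurs in at most two links, so $F$ is $1$-smooth. It is convex and minimized at the origin. We run \eqref{eq:general} on $F$ from the first unit vector.

Let $\ell$ be the level of the last link. The \emph{excess} $a_k:=(x_k^{(d)}-\ell)_+$ is nondecreasing in $k$. Its final value $A$ is the \emph{amplitude} of the chain, and the first $k_0$ with $a_{k_0}>0$ is its \emph{crossing index}. Gradients evaluated from $k_0$ on do not move the last coordinate, so
\begin{equation}\label{eq:freeze}
 a_k=A\qquad\text{for }k\ge k_0+\sigma-1.
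\end{equation}
Given $\eta>0$, a chain with $A>0$ is \emph{ready at $v$}, where $v$ is a multiple of $\sigma$, if
\[
 a_k=A\ \text{ for }k\ge v-\sigma,
 \qquad
 w(\{j\le v:a_j\ge\eta A\})\le4\Lambda .
\]
The second condition limits the effect of a new link before index $v$. The empty chain has $d=1$, $\ell=0$ and $a_k\equiv1$, and it is ready at $-\sigma$.

The main lemma says that a burst of weight $m$ is almost as useful to the adversary as a single undelayed step of size $m$.

\begin{lemma}[Transfer]\label{lem:transfer}
Let $0<\eta\le1/20$ and $K\ge1$. There are $\Lambda\ge1$ and $\Gamma\ge4\Lambda$, depending only on $C,\eta,K$, with the following property. Suppose a chain of amplitude $A$ is ready at $v$, and $(b,q]$ is a burst of weight $m\ge\Gamma$ with $b\ge v$. Put $s=w((v,b])$. Then appending links produces a chain that is ready at $q+3\sigma$ and has amplitude at least
\begin{equation}\label{eq:transfer}
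 (1-7\eta)\,\frac{m}{s+\Gamma+m/K}\,A .
\end{equation}
\end{lemma}

\begin{lemma}[Last link]\label{lem:last}
Let $\eta\le1/20$. If a chain of amplitude $A$ is ready at $v$ and $s=w((v,\infty))$, then $R_n\ge A^2/(32(s+4\Lambda))$.
\end{lemma}

\paragraph{Selecting bursts.}
The silver exponent enters through the next inequality. Similar statements are proved by other arguments in \cite{JCY,YLb}.

\begin{lemma}[Selection]\label{lem:select}
Let $0<\nu<1/p$ and $1\le c\le2^{1-p\nu}$. Consider a list $u_1,m_1,u_2,\dots,m_J,u_{J+1}$ of positive numbers, where $J\ge0$. For $T\subseteq\{1,\dots,J\}$, deleting the entries $m_t$, $t\in T$, cuts the list into pieces with sums $W_1,\dots,W_{|T|+1}$. Some $T$ satisfies
\[
 \operatorname{cost}(T):=c^{|T|}\,\frac{\prod_iW_i}{\prod_{t\in T}m_t}\le\Bigl(\sum_ju_j^\nu\Bigr)^{1/\nu}.
\]
\end{lemma}

\paragraph{Completing the proof of Theorem~\ref{thm:lower}.}
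Put $\nu'=1/(p+\varepsilon)$ and fix $\nu\in(\nu',1/p)$. Choose $\eta\le1/20$ with $c:=(1-7\eta)^{-1}\le2^{1-p\nu}$, and choose $K$ with $K^{-\nu}\nu/(\nu-\nu')\le1/8$. Take $\Lambda,\Gamma$ from Lemma~\ref{lem:transfer}.

At most $N:=\lceil r\rceil+1$ rounds have positive weight. Let $m_1,\dots,m_J$ be the weights, in order, of the bursts of weight at least $\Gamma$. Let $s_1,\dots,s_{J+1}$ be the weights before, between and after them. Then $J\le N$ and $\sum s_j\le\Gamma N$.

Let $M(t)=\#\{j:m_j\ge t\}$ and $\lambda_{\max}=\Gamma(16(N+1))^{1/\nu'}$. Choose $\lambda$ to maximize $t^{\nu'}(M(t)+1)$ on $[\Gamma,\lambda_{\max}]$. Put $k=M(\lambda)$ and $\bar m_j=\min\{m_j,\lambda\}$. Maximality gives
\[
 16(N+1)\le(\lambda/\Gamma)^{\nu'}(k+1)\le(\lambda/\Gamma)^{\nu}(k+1)
\]
and
\[
 \sum_j\bar m_j^\nu=J\Gamma^\nu+\nu\int_\Gamma^\lambda t^{\nu-1}M(t)\,dt
 \le N\Gamma^\nu+\frac{\nu}{\nu-\nu'}\lambda^\nu(k+1).
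\]
Define $u_j=s_j+\Gamma+\bar m_j/K$ for $j\le J$, and $u_{J+1}=s_{J+1}+\Gamma+8^{-1/\nu}\lambda$. Since $t^\nu$ is subadditive and $s_j^\nu\le\Gamma^\nu(1+s_j/\Gamma)$,
\begin{equation}\label{eq:usum}
 \sum_ju_j^\nu\le4(N+1)\Gamma^\nu+\tfrac18\lambda^\nu(k+1)+\tfrac18\lambda^\nu
 \le\tfrac12\lambda^\nu(k+1)\le(k+1)(\lambda/2)^\nu .
\end{equation}

Select the $k$ bursts with $m_j\ge\lambda$. They cut the list $u_1,m_1,\dots,u_{J+1}$ into $k+1$ sublists. Select further bursts in each sublist by Lemma~\ref{lem:select}. By \eqref{eq:usum} and the AM--GM inequality, the product of the $k+1$ costs is at most $(\lambda/2)^{k+1}$.

Starting from the empty chain, apply Lemma~\ref{lem:transfer} to the selected bursts in order. The factor in \eqref{eq:transfer} increases with $m$. So selected burst $j$ multiplies the amplitude by at least $\bar m_j/(cW)$, where $W$ is the sum of the piece that precedes it. Let $W_*$ be the sum of the last piece. As $c\le2$, the final amplitude satisfies
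\[
 A\ge\frac{(\lambda/c)^kW_*}{(\lambda/2)^{k+1}}\ge\frac{2W_*}{\lambda}.
\]
Lemma~\ref{lem:last} and $W_*\ge8^{-1/\nu}\lambda$ now give
\[
 R_n\ge\frac{A^2}{32W_*}\ge\frac{W_*}{8\lambda^2}\ge\frac{8^{-1-1/\nu}}{\lambda_{\max}}\ge c_{C,\varepsilon}\,r^{-p-\varepsilon}.
\]
This proves Theorem~\ref{thm:lower}.\qed

\section{Proof of the Lower Bound for Nonnegative Stepsizes}\label{sec:lower}

Throughout this section $\eta\le1/20$. The constants in Lemma~\ref{lem:transfer} are fixed in the following order:
\begin{gather*}
 G=\frac{768CK}{\eta},\qquad
 \Lambda=\max\Bigl\{\frac2\eta\Bigl(\frac{128C}{\eta}\Bigr)^{5C},\,(32G+1)^{5C}\Bigr\},\qquad
 V=2(16+2\Lambda)e^{1/\eta^2},\\
 s_0=\frac{2}{\eta^2}\Bigl(\frac V\eta+16+10\Lambda\Bigr),\qquad \Gamma=8(s_0+5\Lambda).
\end{gather*}

\subsection{Appending a link}

Take a chain with level $\ell$, excess $a_k$ and last coordinate $o_k$, and append a link $\Phi(x,y)$. We call $\partial_x\Phi$ its \emph{pull} and $-\partial_y\Phi$ its \emph{push}. Both are nonnegative. Consider the two-dimensional recursion
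\begin{equation}\label{eq:driven}
 X_k=o_k-P_k,\qquad
 P_k=\sum_{i\le k}\sum_jh_{ij}\,\partial_x\Phi(X_j,y_j),\qquad
 y_k=-\sum_{i\le k}\sum_jh_{ij}\,\partial_y\Phi(X_j,y_j).
\end{equation}
Suppose that
\begin{equation}\label{eq:valid}
 P_j\le a_j\qquad\text{for all }j\le e .
\end{equation}
Then for each $j\le e$, either $X_j=o_j$ or both are at least $\ell$. In both cases the gradient of the old chain is unchanged. By induction, $(X_j,y_j)$ are the last two coordinates of the true trajectory for $j\le e$. We will analyze \eqref{eq:driven} and check \eqref{eq:valid}. Gradients evaluated after $e$ need no analysis, since they can only increase $y$.

For $B>0$, let $\mathsf H_B(z)=\int_0^z\min\{t_+,B\}\,dt$. For $\kappa\le1/6$ and $\alpha,Y\ge0$, define the \emph{Huber link}
\[
 \Phi(x,y)=\kappa\,\mathsf H_B\bigl(x-\ell-\alpha-y+\mathsf H_B(y-Y)/B\bigr).
\]
It is convex and $3\kappa$-smooth, and it is a link of level $Y+B$. Its pull at index $j$ is at most $\kappa(a_j-\alpha)_+$. As long as $y_j\le Y$, we have $y_j=P_j$, and the pull and the push both equal
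\begin{equation}\label{eq:force}
 \kappa\min\{(a_j-\alpha-2P_j)_+,B\}.
\end{equation}

\begin{lemma}[Constant push]\label{lem:straight}
Let a chain of amplitude $A$ be ready at $v$. Let $e\ge v$ and $\delta>0$ satisfy
\[
 8\delta\Bigl(4\Lambda+\sum_{j>v,\ k\le e}h_{kj}\Bigr)\le A .
\]
Then one can append a link whose push is $\delta$ at every index in $[v-\sigma,e]$, whose level is $y_e+6\delta$, and whose value at index $e$ is at least $\delta A/8$.
\end{lemma}

\begin{proof}
Use the Huber link with $\alpha=A/2$, $\kappa=1/6$, $B=6\delta$, and at first $Y=\infty$. Its pull is at most $\delta$ and vanishes unless $a_j>A/2$. By readiness, $P_j\le A/8$ for $j\le e$, so \eqref{eq:valid} holds. On $[v-\sigma,e]$ we have $a_j-\alpha-2P_j\ge A/4\ge B$. This gives the push and the value. Setting $Y=y_e$ changes nothing up to index $e$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:last}]
Apply Lemma~\ref{lem:straight} with $e=\max\{n,v\}$ and $\delta=A/(8(s+4\Lambda))$. The initial distance to the origin is $1$, so $R_n\ge2F(x_n)\ge\delta A/4$.
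\end{proof}

\subsection{Carrying an amplitude to the end of a burst}

A chain that crosses its level inside a burst need not be ready afterwards, because much weight may sit on indices with a large excess. Such weight can be used to amplify the excess.

\begin{lemma}\label{lem:amplify}
Let $(b,q]$ be a burst. A chain with amplitude $A$ and crossing index $k_0\in(b,q+\sigma]$ extends to a chain that is ready at $q+3\sigma$ and has amplitude at least
\[
 A\max\bigl\{1,\,2^{(q-k_0-5\sigma)/(6\sigma)}\bigr\}.
\]
\end{lemma}

\begin{proof}
Put $k_*=\min\{q,k_0+5\sigma-1\}$. We show that if
\begin{equation}\label{eq:loud}
 w(\{j\le k_*:a_j\ge\eta A\})>\Lambda,
\end{equation}
then one more link at least doubles the amplitude and has crossing index in $(k_0,k_*+\sigma]$.

\emph{Step 1. Choose a band that is crossed quickly.}
Let $\theta=\eta/(2C)$. One of the $C$ open intervals $(l\theta A,(l+1)\theta A)$, $0\le l<C$, contains none of the values $a_{k_0+i\tau-1}$, $1\le i<C$. Call it $(\alpha,\alpha+\theta A)$. By monotonicity and \eqref{eq:freeze}, fewer than $\tau$ indices have their excess in this band, and they are the first indices with $a_j>\alpha$. A Huber link with this $\alpha$ therefore has
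\begin{equation}\label{eq:band}
 P_j=0\qquad\text{whenever }a_j<\alpha+\theta A .
\end{equation}

\emph{Step 2. Choose the curvature.}
Define
\[
 \Xi(k)=\sum_{j\le k}w_j(a_j-\alpha)_+,\qquad
 Z_i=\max\bigl\{A,\ \Xi(\min\{k_*,k_0+i\tau-1\})\bigr\}.
\]
Then $Z_0=A$. Since $\alpha\le\eta A/2$, condition \eqref{eq:loud} gives $Z_{5C}\ge\Lambda\eta A/2\ge(64/\theta)^{5C}A$. Choose $i<5C$ with $Z_{i+1}\ge64Z_i/\theta$, and put $e=\min\{k_*,k_0+(i+1)\tau-1\}$. Thus $\Xi(e)=Z_{i+1}$.

Append the Huber link with $\kappa=\theta A/(8Z_i)$ and $B=Y=A$. For $j\le e$,
\[
 y_j\le P_j\le\kappa\,\Xi(e-\tau)\le\theta A/8 .
\]
With \eqref{eq:band}, this proves \eqref{eq:valid}. By \eqref{eq:force}, the push at $j\le e$ is at least $\frac34\kappa(a_j-\alpha)_+$. Hence the new coordinate is at least $\frac34\kappa Z_{i+1}\ge6A$ at index $e+\sigma$. Its level is $2A$ and $y_{k_0}=0$, which proves the claim.

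\emph{Step 3. Iterate.}
Repeat the construction while \eqref{eq:loud} holds. Each repetition increases the crossing index by at least $1$ and at most $6\sigma$, and keeps it at most $q+\sigma$. So the process stops. At that point $k_0+5\sigma-1>q$, since otherwise \eqref{eq:heavy} and \eqref{eq:freeze} would imply \eqref{eq:loud}. This gives the stated amplitude.

For the final chain, $k_*=q$ and \eqref{eq:loud} fails. The next three rounds are light, and the excess is constant from $q+2\sigma$ on. The chain is therefore ready at $q+3\sigma$.
\end{proof}

We now prove Lemma~\ref{lem:transfer}. Call $j\in(b,q]$ \emph{early} if $t_j<t_b+\Lambda$, and \emph{late} otherwise. Let $E$ be the set of early indices.

\subsection{Bursts with mostly early weight}

Assume $w(E)\ge(1-\eta)m$, and put $e=\max E$. By Lemma~\ref{lem:amplify}, it suffices to append one link that has amplitude at least \eqref{eq:transfer} and crossing index in $(b,q+\sigma]$.

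\paragraph{Case 1: $s\le s_0$.}
Apply Lemma~\ref{lem:straight} with $\delta=A/(8(s+5\Lambda))\ge A/\Gamma$. At most $\Lambda$ of the weight of $E$ is applied by index $e$, and the rest is applied by $e+\sigma$. The amplitude is at least $\delta(w(E)-\Lambda-6)\ge(1-2\eta)mA/\Gamma$, and the crossing index lies in $(e,e+\sigma]$.

\paragraph{Case 2: $s>s_0$.}
A constant-factor loss is not affordable here, so we bend the trajectory. Let
\[
 \delta_0=\frac{(1-5\eta)A}{s},\qquad \delta_1=\frac{2A}{\eta s}.
\]
For $\delta\in[\delta_0,\delta_1]$ put $\ell'=V\delta$ and $\mu_*=(16+2\Lambda)\delta$. The choice of $s_0$ ensures
\begin{equation}\label{eq:small}
 \ell'/\eta+\mu_*+8\Lambda\delta\le\eta A .
\end{equation}
In the variables $\xi=x-\ell-\eta A-\ell'/\eta$ and $\zeta=\ell'-y$, define
\[
 D=\sqrt{\xi_+^2+(\zeta-\eta\xi)_+^2},\qquad
 \mu=2\eta\xi+D,\qquad
 \Phi=\tfrac18\,\mathsf H_{8\delta}(\mu-8\delta).
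\]

\emph{Step 1. The function $\Phi$ is a link of level $\ell'$.}
The function $\mu$ is convex, and $\mu\ge\zeta+\eta\xi$. Where $D>0$,
\begin{equation}\label{eq:partials}
 \partial_\xi\mu=2\eta+\frac{\xi_+-\eta(\zeta-\eta\xi)_+}{D}\in[\eta,1+2\eta],
 \qquad
 \partial_\zeta\mu=\frac{(\zeta-\eta\xi)_+}{D}\in[0,1].
\end{equation}
If $x\le\ell+\eta A$ and $y\ge0$, then $\mu\le0$. If $\zeta\le0$, then $\mu=(1+2\eta)\xi$ for $\xi\ge0$, and $\mu\le0$ for $\xi<0$. So $\Phi$ vanishes at the origin and is independent of $y$ on $\{y\ge\ell'\}$.

On $\{\mu\ge8\delta\}$ we have $D\ge8\delta/(1+2\eta)$. As $D$ is the distance from $(\xi,\zeta-\eta\xi)$ to the negative quadrant, its Hessian has norm at most $(1+\eta)^2/D$ almost everywhere. Hence $\Phi$ is smooth with constant at most $\frac18(1+3\eta)^2+\frac18(1+\eta)^2(1+2\eta)<\frac12$. Finally, $\nabla\Phi=\delta\nabla\mu$ wherever $\mu\ge16\delta$.

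\emph{Step 2. Choose $\delta$.}
Consider \eqref{eq:driven}. By readiness, $P_v\le8\Lambda\delta$ and $y_v\le4\Lambda\delta$. With \eqref{eq:small}, this gives
\begin{equation}\label{eq:start}
 \zeta_v\ge\ell'/2,\qquad \zeta_j\le\ell'\le\eta\xi_j\quad(v-\sigma\le j\le v).
\end{equation}
From index $v-\sigma$ on, $\xi_j,\zeta_j$ and $\mu_j$ are nonincreasing.

For $\delta=\delta_0$ we have $P_b\le(1+2\eta)\delta(s+4\Lambda)\le(1-3\eta)A+8\Lambda\delta$. Thus $\mu_b\ge\xi_b>\mu_*$ by \eqref{eq:small}. For $\delta=\delta_1$ we have $\mu_b<\mu_*$. Otherwise the pull would be at least $\eta\delta_1$ on $(v,b-\sigma]$. This interval has weight at least $s-\Lambda\ge s/2$, which would give $P_b\ge A$ and $\mu_b\le0$. By continuity, we can fix $\delta\in[\delta_0,\delta_1]$ with $\mu_b=\mu_*$.

\emph{Step 3. The trajectory has turned: $\xi_b\le0$.}
Suppose that $\xi_b>0$. We claim that for $v\le k\le b$ we have $\zeta_k>0$, and that $\varrho_k:=\xi_k/\zeta_k$ satisfies
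\begin{equation}\label{eq:ratio}
 \varrho_k\le\varrho_{k-1}-\eta\log(\zeta_{k-1}/\zeta_k)\qquad(v<k\le b).
\end{equation}
Consider a gradient used in step $k>v$. Its index $j$ exceeds $v-\sigma$. If its push is positive, then $j>v$ by \eqref{eq:start}. By \eqref{eq:partials} and induction, its ratio of pull to push is then at least $\varrho_j+\eta\ge\varrho_{k-1}+\eta$. The coefficients $h_{kj}$ are nonnegative, so
\[
 \xi_{k-1}-\xi_k\ge(\varrho_{k-1}+\eta)(\zeta_{k-1}-\zeta_k).
\]
Since $\xi_k>0$, it follows that $\zeta_k>0$ and $\varrho_k\le\varrho_{k-1}-\eta(\zeta_{k-1}-\zeta_k)/\zeta_k$. This proves \eqref{eq:ratio}.

The coordinate $\zeta$ stays equal to $\zeta_v$ up to and including the first index with $\varrho<1/\eta$. That index precedes $b$, because $\zeta_b\le\mu_*<\ell'/2$. Summing \eqref{eq:ratio} from there gives
\[
 \varrho_b<\frac1\eta-\eta\log\frac{\ell'}{2\mu_*}=0,
\]
a contradiction.

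\emph{Step 4. The overshoot.}
Since $\xi_b\le0<\mu_b$, we have $\zeta_b+\eta\xi_b=\mu_*$, and in particular $y_b<\ell'$. The quantity $\zeta+\eta\xi$ falls by at most $2\delta$ per unit of time. So every $j\in E$ has $\xi_j\le0$ and $\mu_j\ge16\delta$, and its push is exactly $\delta$.

Condition \eqref{eq:valid} holds. For $j\le v$, we have $P_j\le\eta A$, and $P_j=0$ unless $a_j>\eta A$. For $v<j\le e$, it follows from $\mu_j>0$. The new link therefore crosses its level in $(b,e+\sigma]$, with amplitude at least
\[
 \delta(w(E)-V)\ge(1-5\eta)(1-2\eta)\frac{mA}{s}.
\]
This is at least \eqref{eq:transfer}.

\subsection{Bursts with substantial late weight}

Assume now that the late indices have weight more than $\eta m$. Their gradients are evaluated shortly after a large movement. We use that movement to enter a region where the slope is $G$ times larger. Put
\[
 \delta=\frac{A}{8(s+m+4\Lambda)}.
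\]

\emph{Step 1. Find a fast stretch before each late index.}
For a late index $e$, define $e_i=\max\{b,e-i\tau\}$ and $\Delta_i=t_e-t_{e_i}$. Then $\Delta_0=0$ and $\Delta_{5C}\ge\Lambda$. Indeed, if $e_{5C}=b$, this is the definition of late. Otherwise $(e-5\sigma,e-\sigma]$ contains a heavy round, whose weight is applied by index $e$. Since $\Lambda\ge(32G+1)^{5C}$, there is a least $i<5C$ with
\[
 \Delta_{i+1}\ge32G(1+\Delta_i).
\]
Say that $j\in(e_1,e]$ is \emph{served by $e$} if
\begin{equation}\label{eq:served}
 t_{\min\{j,e_i\}}-t_{e_{i+1}}\ge16G(1+\Delta_i).
\end{equation}
If $i\ge1$, every $j\in(e_1,e]$ is served. If $i=0$, every such $j$ with $t_e-t_j\le16G$ is served, and the times of the unserved indices lie within $16G$ of one another.

Consequently, the late indices among any $\tau$ consecutive indices split into at most two \emph{batches}, each served by its last element. First take those served by the last late index. The remaining ones are all served by the last of them.

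\emph{Step 2. Build a chain for one batch.}
Let $S$ be a batch with last element $e$ and $w(S)>6$. Apply Lemma~\ref{lem:straight} with the above $\delta$ and end index $e_{i+1}$. Every step in $(e_{i+1},e_i]$ uses only indices in $[v-\sigma,e_{i+1}]$. The new excess therefore satisfies
\[
 a'_j=0\quad(j\le e_{i+1}),\qquad
 a'_j\ge\delta\bigl(t_{\min\{j,e_i\}}-t_{e_{i+1}}-6\bigr)\quad(j>e_{i+1}).
\]
Append a second Huber link with $\alpha=0$, $\kappa=1/6$ and $B=6G\delta$. As before, take $Y$ to be the value of the new coordinate at index $e$ in the run with $Y=\infty$. The pull is at most $G\delta$. Thus $P_j=0$ for $j\le e_i$, and $P_j\le G\delta\Delta_i$ for $j\le e$. Inequality \eqref{eq:served} holds for all $j\ge e_i$, so \eqref{eq:valid} follows. For $j\in S$,
\[
 a'_j-2P_j\ge\delta\bigl(16G(1+\Delta_i)-6-2G\Delta_i\bigr)\ge B,
\]
so the push is $G\delta$. None of the weight of $S$ is applied by index $e$. The resulting chain has amplitude at least $G\delta(w(S)-6)$ and crossing index in $(e,e+\sigma]$.

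\emph{Step 3. Choose the batch.}
Divide the burst into windows $(q-(l+1)\tau,q-l\tau]$, $l\ge0$. For a batch $S$ in window $l$ with $w(S)>6$, Step~2 and Lemma~\ref{lem:amplify} give a chain that is ready at $q+3\sigma$ and has amplitude at least
\[
 G\delta\,(w(S)-6)\,2^{\,l/(6C)-1}.
\]
At least a third of the rounds of the burst are heavy, so there are at most $3Cm/\Lambda$ windows. Summing over all batches,
\[
 \sum_S(w(S)-6)\ge\eta m-\frac{36Cm}{\Lambda}\ge\frac{\eta m}2,
 \qquad
 \sum_S2^{\,1-l/(6C)}\le\frac4{1-2^{-1/(6C)}}\le48C .
\]
Some batch therefore gives amplitude at least
\[
 \frac{G\delta\eta m}{96C}=\frac{KmA}{s+m+4\Lambda}\ge\frac{mA}{s+\Gamma+m/K}.
\]
This completes the proof of Lemma~\ref{lem:transfer}.\qed

\subsection{The selection inequality}

\begin{proof}[Proof of Lemma~\ref{lem:select}]
Assume $J\ge1$. Build a binary tree by splitting the list at a largest $m_t$ and recursing on both sides. Let $\Omega_t$ be the sum of the sublist split at $t$, and let $t'$ be the parent of $t$. Define
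\[
 \pi_t=\pi_{t'}\,\frac{1+\Omega_t/m_{t'}}{1+\Omega_t/m_t},
\]
with $\pi_{t'}=1$ and $m_{t'}=\infty$ at the root. Then $0<\pi_t\le\pi_{t'}$ and
\begin{equation}\label{eq:telescope}
 \frac{\pi_{t'}-\pi_t}{\Omega_t}=\frac{\pi_t}{m_t}-\frac{\pi_{t'}}{m_{t'}} .
\end{equation}
Let $T=\{t:\pi_t\ge U\}$ with $U$ uniform on $[0,1]$. This set contains all ancestors of its elements.

Keep the tree and the law of $T$ fixed, and view $\Psi=\mathbb E\log\operatorname{cost}(T)$ as a function of $(\log m_1,\dots,\log m_J)$. It is convex, because each $\log W_i$ is a log-sum-exp function. If $t\notin T$, the piece containing $m_t$ is the sublist of the highest node $z\notin T$ on the path from the root to $t$. A given $z$ occurs with probability $\pi_{z'}-\pi_z$. At the given $m$, identity \eqref{eq:telescope} yields
\[
 \frac{\partial\Psi}{\partial m_t}=\sum_{z}\frac{\pi_{z'}-\pi_z}{\Omega_z}-\frac{\pi_t}{m_t}=0 .
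\]
So the given $m$ minimizes $\Psi$.

Now define $\hat m$ from the leaves upward. If the two sublists below $t$ have new sums $P$ and $Q$, let $\hat m_t>0$ solve $\hat m_t(P+\hat m_t+Q)=cPQ$. For $\hat m$, adding to $T$ a node whose ancestors are already present leaves the cost unchanged. Hence $\Psi(\hat m)$ is the logarithm of the sum of the whole new list. By Lemma~\ref{lem:scalar} and induction, that sum is at most $(\sum u_j^\nu)^{1/\nu}$. Since $\Psi(m)\le\Psi(\hat m)$, some realization of $T$ has the required cost.
\end{proof}

\section{Acceleration with Negative Stepsizes}\label{sec:upper}

A \emph{$J$-step block} maps a point $y_0$ to $y_J$ through
\[
 y_j=y_0-\sum_{i<j}\gamma_{ji}\nabla f(y_i),\qquad1\le j\le J,
\]
with real coefficients that do not depend on $f$. Nesterov's method \cite{Nes83}, in the form of \cite[Theorem~4.4]{BT}, is a $J$-step block with
\begin{equation}\label{eq:nesterov}
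 f(y_J)-f(x^\star)\le\frac{2\|y_0-x^\star\|^2}{(J+1)^2}.
\end{equation}
We use the following observation. The difference of any two of $y_0,\dots,y_j$ is a known combination of $\nabla f(y_0),\dots,\nabla f(y_{j-1})$. If each of these gradients arrives at least once during a stretch of steps, in any order, then \eqref{eq:dgd} can travel between the two points during that stretch. It applies the required coefficient at the first arrival of each gradient and uses stepsize zero otherwise. The coefficients may have either sign.

\subsection{Constant delay}

\begin{proof}[Proof of Theorem~\ref{thm:constant}]
Let $J=\lfloor r\rfloor$ and take Nesterov's block. Call index $(j-1)\tau+i$, $1\le i\le\tau$, \emph{slot $i$ of pass $j$}. For $0\le j<J$ we arrange that
\[
 \text{in pass $j$, the iterate in slot $i\cdot j!$ is }y_{(i-1)\bmod(j+1)}\qquad(1\le i\le J!/j!).
\]
These slots exist because $\tau\ge J!$. In pass $0$ every iterate is $y_0=x_0$.

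Each slot of pass $j+1$ receives the gradient from the same slot of pass $j$. Split the first $J!$ slots of pass $j+1$ into consecutive groups of $(j+1)!$ slots. Each group receives all of $\nabla f(y_0),\dots,\nabla f(y_j)$, so it can end at any prescribed point among $y_0,\dots,y_{j+1}$. This continues the induction, and in pass $J$ it reaches $y_J$. All later stepsizes are zero. Now use \eqref{eq:nesterov} and $J+1>r$.
\end{proof}

\subsection{Typical delays}

The factorial above arises because gradients return in the order in which they were requested. A typical pattern mixes this order, and a polynomial delay then suffices.

\begin{lemma}[Simulation]\label{lem:simulate}
Let $n\ge\tau\ge2$, $0<\beta\le1/2$, and let $J\ge1$ satisfy $\tau\ge128J^2\log(n/\beta)$. Fix a composition of at most $r/(3J)$ blocks of $J$ steps each. For at least a $1-\beta$ fraction of the patterns in $\{\tau,\dots,2\tau-1\}^n$, there is a real schedule for which $x_n$ equals the output of this composition, for all $f$ and $x_0$. The stepsize $h_k$ does not depend on later ages.
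\end{lemma}

\begin{proof}
Put $\ell=\lfloor\tau/(4J)\rfloor\ge\tau/(8J)$. We fix a timetable that does not depend on the pattern. A \emph{tour} consists of $J$ legs, numbered from $0$. Each leg has $\ell$ travel steps followed by $\ell$ rest steps, so a tour has length at most $\tau/2$. An \emph{epoch} is the least number of tours with total length at least $2\tau$.

A block is given epochs $0,\dots,J-1$, followed by $\ell$ final travel steps. This takes at most $3J\tau$ steps. In epoch $j$, leg $i$ of every tour travels to $y_{\min\{i,j\}}$ and rests there with zero stepsizes. The final travel goes to $y_J$, where the next block starts. After the last block all stepsizes are zero.

Epoch $0$ requires no movement. Consider a travel step $k$ in epoch $j\ge1$, counting the final travel as epoch $J$. For a uniformly random pattern, $k-\tau_k$ is uniform on $(k-2\tau,k-\tau]$. This interval lies within epochs $j-1$ and $j$ and contains a complete tour. For each $i<j$, it therefore contains at least $\ell$ rest indices assigned to $y_i$. The ages are independent, so the probability that a given stretch of $\ell$ travel steps hits no such index is at most
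\[
 (1-\ell/\tau)^\ell\le\exp\bigl(-\tau/(64J^2)\bigr)\le\beta/n^2 .
\]
There are at most $n^2$ pairs of a stretch and an index $i$. With probability at least $1-\beta$, no pair fails. This event depends only on the pattern. On it, induction over the stretches shows that the timetable is followed exactly for every $f$.
\end{proof}

When the horizon is too long for one block, we use each block as an approximate proximal step and extrapolate between blocks by the silver schedule. Appendix~\ref{app:silver} proves the resulting guarantee.

\begin{lemma}\label{lem:blocks}
Let $n\ge2$, let $50\log n\le J\le n$, and let $Q\le n$ be a power of two. Some composition of $Q$ blocks of $J$ steps each has worst-case normalized error $O(J^{-2}Q^{-p}\log^2n)$, with an absolute implied constant.
\end{lemma}

\paragraph{Completing the proof of Theorem~\ref{thm:typical}.}
For (a), let $J=\lfloor r/3\rfloor$. If $J=0$, the zero schedule has $R_n\le1\le36r^{-2}$. Otherwise Lemma~\ref{lem:simulate} applies to Nesterov's block, and $R_n\le4/(J+1)^2\le36r^{-2}$.

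For (b), put $L=\log(n/\beta)$ and
\[
 J=\bigl\lfloor\min\{r/3,\sqrt{\tau/(128L)}\}\bigr\rfloor .
\]
If $J<50\log n$, then $r=O(L)$ or $\tau=O(L^3)$. In either case the bound $O(r^{-p})$ of the spaced silver schedule implies (b). Otherwise let $Q$ be the largest power of two not exceeding $r/(3J)$. Lemmas~\ref{lem:simulate} and~\ref{lem:blocks} give
\[
 R_n=O\bigl(L^2J^{p-2}r^{-p}\bigr)=O\bigl(L^3(r^{-2}+\tau^{p/2-1}r^{-p})\bigr).
\]
This proves Theorem~\ref{thm:typical}.\qed

\section{Concluding Remarks}

For gradient ages within a constant factor of one another, nonnegative schedules have exactly the silver exponent. On typical patterns with polynomially large delay, real schedules do polynomially better, and for large enough delay they reach the optimal first-order rate.

The optimal rate of real schedules is determined here only under the hypotheses of Theorem~\ref{thm:typical}(a) or Theorem~\ref{thm:constant}. We do not know whether the factor $\tau^{p/2-1}$ in Theorem~\ref{thm:typical}(b) is optimal, or whether a constant delay polynomial in $r$ suffices for the rate $r^{-2}$. Some condition on the pattern is necessary. If the gradient is refreshed only once every $\tau$ steps, then \eqref{eq:dgd} is ordinary GD with $O(r)$ steps, and the lower bound of \cite{JH} applies to all real schedules.

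It also remains open whether the loss $\varepsilon$ in Theorem~\ref{thm:lower} can be removed, and whether the theorem holds for real coefficients $h_{kj}$ when $\tau$ and $C$ are both fixed.

\section*{AI Disclosure}
This manuscript, including its proofs, was produced by an AI system. It has not been refereed or formally verified. No proof relies on a computer calculation.

\appendix

\section{A Scalar Inequality}\label{app:scalar}

\begin{lemma}\label{lem:scalar}
Let $0<\nu<1/p$ and $1\le c\le2^{1-p\nu}$. If $P,Q,m>0$ and $m(P+m+Q)=cPQ$, then $(P+m+Q)^\nu\le P^\nu+Q^\nu$.
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{eq:scalar}
 (1+t^p)(1+(1-t)^p)\le2\qquad(0\le t\le1).
\end{equation}
By symmetry take $t\le1/2$. Equality holds at $0$ and at $1/2$. The logarithmic derivative of the left side has the sign of $\chi(1-t)-\chi(t)$, where $\chi(t)=t+t^{1-p}$. This difference vanishes at $1/2$, and it is concave on $(0,1/2]$ because $\chi''$ is decreasing. Once it is nonnegative, it stays so up to $1/2$. The maximum of the left side is therefore at an endpoint.

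Now let $x=P/(P+m+Q)$ and $y=Q/(P+m+Q)$, and assume $x\le y$. Then $x\le1/2$ and $x+y+cxy=1$, so $(1+cx)(1+y)\ge2$. By \eqref{eq:scalar}, $(cx)^{1/p}+y^{1/p}\ge1$. Since $c^{1/p}\le2^{1/p-\nu}\le x^{\nu-1/p}$ and $y\le1$, we obtain $x^\nu+y^\nu\ge1$.
\end{proof}

\section{Silver Extrapolation of Approximate Proximal Steps}\label{app:silver}

We prove Lemma~\ref{lem:blocks}. Normalize so that $x^\star=0$, $f(0)=0$, and the initial point has norm $1$. Put
\[
 \rho=1+\sqrt2,\qquad W=\Bigl(\frac{J-1}{24\log n}\Bigr)^2-1,\qquad F=Wf .
\]
Then $W=\Omega(J^2/\log^2n)$ and $W+1\le n^2$.

\paragraph{One block.}
Given $x$, the function $\psi(z)=F(z)+\frac12\|z-x\|^2$ is $1$-strongly convex and $(W+1)$-smooth. Its minimizer $z^\star$ satisfies $\|x-z^\star\|\le\|x\|$. Run $J-1$ steps of Nesterov's method for strongly convex functions from $x$. The output $z$ satisfies \cite[Section~2.2]{Nes04}
\[
 \psi(z)-\psi(z^\star)\le(W+1)e^{-(J-1)/\sqrt{W+1}}\|x-z^\star\|^2 .
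\]
With $g=\nabla F(z)$, smoothness gives
\begin{equation}\label{eq:residual}
 \|z+g-x\|=\|\nabla\psi(z)\|\le\sqrt2\,n^{-10}\|x\|\le\frac{\|x\|}{24Q^3}.
\end{equation}
Block $i<Q$ outputs $z-\rho^{\,l-1}g$, where $2^l$ is the largest power of two dividing $i$. Block $Q$ outputs $z$. Every point formed in this way is $x$ plus a fixed combination of earlier gradients of $f$, so these are $J$-step blocks.

\paragraph{Joining blocks.}
Consider a run of consecutive blocks with input $x$ and last pair $(z,g)$. Say that it has \emph{mass $A$ and error $E$} if
\begin{equation}\label{eq:evi}
 \|z-y\|^2+2A(F(z)-F(y))+A^2\|g\|^2\le\|x-y\|^2+E\qquad\text{for all }\|y\|\le3 .
\end{equation}
Assume for now that all block inputs have norm at most $2$. Then $\|z\|\le\|z+g\|\le3$ in each block. For $A=1$, convexity bounds the left side of \eqref{eq:evi} by $\|z+g-y\|^2$. By \eqref{eq:residual}, one block therefore has mass $1$ and error $Q^{-3}$.

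Take two runs of mass $A$ and error $E$, with last pairs $(z,g)$ and $(z',g')$. Suppose the second starts at $z-mg$, where $m=A/\rho$. Expanding $\|z-mg-y\|^2$ and using convexity gives
\begin{multline}\label{eq:second}
 \|z'-y\|^2+2A(F(z')-F(y))+2m(F(z)-F(y))+A^2\|g'\|^2-m^2\|g\|^2\\
 \le\|z-y\|^2+E .
\end{multline}
The average of the cases $y=z$ and $y=z'$ is
\begin{equation}\label{eq:third}
 (A-m)(F(z')-F(z))+A^2\|g'\|^2-m^2\|g\|^2\le E .
\end{equation}
Add \eqref{eq:evi}, \eqref{eq:second}, and $2\rho$ times \eqref{eq:third}. Since $\rho^2=2\rho+1$, the terms in $F(z)$ and $\|g\|^2$ cancel. The joined run has mass $\rho A$ and error $(2+2\rho)E\le8E$. By induction, blocks $i2^l+1,\dots,(i+1)2^l$ form a run of mass $\rho^l$ and error $8^lQ^{-3}$.

\paragraph{The inputs stay bounded.}
Suppose the inputs of blocks $1,\dots,i$ have norm at most $2$, where $i<Q$. The binary expansion of $i$ splits these blocks into runs of the above form with decreasing lengths $2^l$. Each run ends with an extrapolation of size $m=\rho^{l-1}\le\rho^l$. Since $\langle g,z\rangle\ge0$, inequality \eqref{eq:evi} at $y=0$ gives
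\[
 \|z-mg\|^2\le\|z\|^2+\rho^{2l}\|g\|^2\le\|x\|^2+8^lQ^{-3}.
\]
The errors sum to at most $i^3/Q^3\le1$, so the input of block $i+1$ has norm at most $\sqrt2$. The assumption therefore holds by induction.

Finally, the whole composition has mass $Q^p$ and error $1$. Taking $y=0$ in \eqref{eq:evi} gives $2Q^pWf(z)\le2$. The normalized error is at most $2/(WQ^p)$, which proves Lemma~\ref{lem:blocks}.\qed

\end{document}
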